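# The Exact Integrality Gap of the p-step Formulation for Metric Vehicle Routing with Long Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak the p-step formulation of Dollevoet, Munari and Spliet can be for the capacitated vehicle routing problem (CVRP) with symmetric metric costs and an unlimited fleet. Let $Q$ be the vehicle capacity and $K$ the total demand of the $p+1$ lightest customers. For every $p$ and every demand vector with $Q\ge 6.38K$, the integrality gap is exactly $Q/K$. So is the worst-case ratio of the set partitioning bound to the p-step bound. For smaller $Q$, the gap is at most 6.38.

We then show that for unit demands the value $Q/(p+1)$ cannot be improved within a large class of formulations. Suppose that there are $n\ge\max\{Q,4p+8\}$ customers. Every linear programming relaxation that is invariant under relabeling the customers, has fewer than $\binom{n}{p+2}$ variables, and has fewer than $n(n-3)/2$ constraints besides nonnegativity, has gap at least $Q/(p+1)$. For fixed $p$, large $n$ and $Q\ge6.38(p+1)$, the p-step formulation therefore has the best worst-case guarantee in this class. Neither the invariance nor the limit on the constraints can be dropped.

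## 1 Introduction

In the capacitated vehicle routing problem (CVRP), identical vehicles based at a depot must serve a set of customers at least cost without exceeding their capacity. Exact algorithms depend on LP bounds. The single-commodity flow formulation (SCF) gives a weak bound from a small linear program. The set partitioning formulation gives a strong bound from an exponentially large one. Gouveia (1995) and Letchford and Salazar-González (2015) compare formulations of these kinds.

Dollevoet et al. (2020) connect the two extremes by the p-step formulation, whose variables are partial paths of $p$ arcs. Related models are due to Jepsen and Petersen (2009) and Munari et al. (2017). For $n$ customers and fixed $p$, its LP relaxation has $O(n^{p+1})$ variables and only $3n$ constraints besides nonnegativity. Dollevoet et al. show that the bound equals that of SCF at $p=1$ and the set partitioning bound at $p=n+1$. They also propose to look for the strongest formulation whose size is a polynomial of a given degree.

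Their analysis establishes which bounds dominate which, but not by how much. This leaves two questions. How large must $p$ be to guarantee a given fraction of the optimum? And could another formulation of the same dimensions guarantee more? We answer both for metric costs when routes are long compared with $p$. For the second question we consider unit demands and formulations that treat all customers alike.

The closest earlier result is Proposition 7 of Dollevoet et al. (2020). It uses a distant cluster of $p+1$ unit-demand customers, with capacity $2(p+1)$, to separate the p-step bound from those for larger $p$. Our extremal instance is this cluster with general demands and capacity. The main work is to prove that no metric instance is worse.

Relaxations that contain both the subtour elimination and the fractional capacity constraints have a constant gap, see Blauth et al. (2023, Section 7). That argument does not apply here, because the p-step relaxation can violate the subtour elimination constraints by an arbitrarily large factor. You (2026) gives worst-case bounds for the different ng-route relaxation, where clusters of colocated customers also play a central role.

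Our contributions are the following.

1. For symmetric metric costs and arbitrary demands, the integrality gap is exactly $Q/K$ whenever $Q\ge6.38K$, where $K$ is the total demand of the $p+1$ lightest customers (Proposition 4). In particular, SCF has gap exactly $Q/2$ for unit demands and $Q\ge13$.
2. For unit demands and $n\ge\max\{Q,4p+8\}$, every relabeling-invariant formulation with fewer than $\binom n{p+2}$ variables and fewer than $n(n-3)/2$ constraints has gap at least $Q/(p+1)$ (Proposition 8). Its variables need not represent paths.
3. The second statement fails without invariance, and for $p\ge2$ it fails if $O(Qn^2)$ constraints are allowed (Propositions 10 and 11).

The upper bound refines the tour partitioning of Haimovich and Rinnooy Kan (1985) and Altinkemer and Gavish (1987). Ordinary tour partitioning adds a term for the returns to the depot, which would spoil the exact constant. We absorb this term by choosing a tree under modified costs and exempting part of the demand from the partitioning. The modified costs resemble the regret distances of Friggstad and Swamy (2014). The lower bound starts from the analysis of symmetric linear programs by Yannakakis (1991) and uses the number of constraints as a separate resource.

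Section 2 fixes the notation. Section 3 determines the integrality gap, and Section 4 compares it with that of other formulations. Section 5 concludes. The two longer proofs are in the appendices.

## 2 The p-step relaxation

We describe the instances in Section 2.1 and the relaxation in Section 2.2.

### 2.1 Metric instances

Let $N'=\{1,\dots,n\}$ be the customers, with demands $0<q_i\le Q$. Nodes $0$ and $n+1$ are copies of the depot and have demand zero. The arc set $A$ contains all pairs of distinct nodes that neither enter $0$ nor leave $n+1$. A route is an elementary path from $0$ to $n+1$ with total demand at most $Q$. A solution is a set of routes, of any cardinality, that visits each customer once. We denote the optimal cost by OPT.

The costs $c\ge0$ are *metric* if, with the two depots identified, they are symmetric and satisfy the triangle inequality. Distinct nodes may be at distance zero. We write $h_i$ for the distance from $i$ to the depot, so that $|h_i-h_j|\le c_{ij}$.

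For $S\subseteq N'$, let $q(S)$ be its demand and $\delta(S)$ the set of arcs with exactly one end in $S$. Let $K_m$ be the sum of the $m$ smallest demands, with $K_m=\infty$ if $m>n$.

Our examples use the metric $c^S$ that places the customers of $S$ at the point 1 of a line and all other nodes at the point 0. If $S\neq\emptyset$ and $q(S)\le Q$, then OPT and the set partitioning bound both equal 2 under $c^S$. Indeed, one route serves $S$, and every route through a given customer of $S$ costs at least 2.

### 2.2 Linear programming relaxation

A *p-step* $r=(P_r,d_r)$ consists of an elementary path $P_r$ and a prior demand $d_r$. The path has exactly $p$ arcs, or starts at $0$ and has at most $p$ arcs. We write $s(r)$ and $f(r)$ for its first and last node, $q(r)$ for its demand and $c_r$ for its cost. The prior demand satisfies $0\le d_r\le Q-q(r)$. The *body* of $r$ is the set of customers on $P_r$ other than $f(r)$.

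The LP relaxation of Dollevoet et al. (2020) can be written as follows, where $x\ge0$ has finite support.

$$\min\ \sum_r c_rx_r \tag{1}$$

$$\sum_{r:\ i\text{ in the body of }r}x_r=1\qquad\forall i\in N' \tag{2}$$

$$\sum_{r:\,s(r)=i}x_r=\sum_{r:\,f(r)=i}x_r\qquad\forall i\in N' \tag{3}$$

$$\sum_{r:\,s(r)=i}(d_r+q_i)x_r=\sum_{r:\,f(r)=i}(d_r+q(r))x_r\qquad\forall i\in N' \tag{4}$$

Given (3), constraints (2) are equivalent to their degree constraints. The coefficients are affine in $d_r$, so it suffices to keep $d_r\in\{0,Q-q(r)\}$. This leaves $O(n^{p+1})$ variables for fixed $p$.

We denote the optimal value by $z_p$ and the set partitioning bound by $z_{SP}$, so $z_p\le z_{SP}\le\mathrm{OPT}$. For given demands and capacity, the *integrality gap* of a relaxation with bound $z$ is the least $\gamma$ such that $\mathrm{OPT}\le\gamma z$ for all metric costs.

## 3 Integrality gap

Section 3.1 gives a lower bound on the gap, and Section 3.2 a matching upper bound for long routes. Section 3.3 treats short routes.

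### 3.1 A distant cluster

**Proposition 1.** *Let $n\ge p+1$ and $Q\ge3K_{p+1}$. There are metric costs for which $\mathrm{OPT}=z_{SP}=2$ and $z_p\le2K_{p+1}/Q$.*

*Proof.* Let $S$ consist of the $p+1$ lightest customers, indexed modulo $p+1$, and use the costs $c^S$. Serve each other customer by its own route, at no cost. Put

$$K=K_{p+1},\qquad \bar q=\frac K{p+1},\qquad w=\frac{\bar q}Q,\qquad m=\frac1p-w.$$

For each $i\in S$, select three p-steps:

- the arc $(0,i)$, with prior demand $0$ and weight $w$;
- the path $(i,i+1,\dots,i+p)$, with prior demand $d_i$ and weight $m$;
- the path $(i,\dots,i+p-1)$ followed by the ending depot, with maximal prior demand and weight $w$.

Constraints (2) and (3) hold because $p(m+w)=1$. Constraint (4) at $i$ reduces to

$$d_{i+1}-d_i=(q_i-\bar q)+\frac wm(q_{i-1}-\bar q).$$

The right-hand sides sum to zero, so there is a solution with $\min_i d_i=0$. Any partial sum of the numbers $q_i-\bar q$ has absolute value at most $K$. Moreover, $pw<1/3$ gives $w/m<1/2$. Hence $d_i\le3K/2\le Q-K$, and all selected p-steps are feasible. The cost is $2(p+1)w=2K/Q$. □

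### 3.2 Rounding

The arc flow of a solution $x$ is $\theta_{ij}=\sum_{r:(i,j)\in P_r}x_r$. We need only the following properties of it. Properties (5) and (6) are contained in Lemma 14 of Dollevoet et al. (2020).

**Lemma 2.** *Let $\theta$ be the arc flow of a solution to (2)–(4). There is a vector $g$ such that, for all $i\in N'$,*

$$\sum_j\theta_{ij}=\sum_j\theta_{ji}=1, \tag{5}$$

$$\sum_jg_{ij}-\sum_jg_{ji}=q_i,\qquad 0\le g\le Q\theta. \tag{6}$$

*Moreover, $\theta(\delta(S))\ge1$ for all $S\subseteq N'$ with $1\le|S|\le p$.*

*Proof.* Equations (5) follow from (2) and (3). Let the load of $r$ on an arc $(i,j)$ of its path be $d_r$ plus the demand on $P_r$ up to and including $i$. Let $g_{ij}$ be the sum of these loads, weighted by $x_r$. Then (6) follows from (2)–(4).

A p-step has $p+1$ nodes or contains a depot. So if it has an arc inside $S$, it also has an arc in $\delta(S)$. It has at most $|S|-1$ arcs inside $S$. The total flow $I$ inside $S$ therefore satisfies $I\le(|S|-1)\theta(\delta(S))$. Since $2I+\theta(\delta(S))=2|S|$, we obtain $\theta(\delta(S))\ge2|S|/(2|S|-1)$. □

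Define $\rho_0=(7+\sqrt{33})/2<6.38$.

**Proposition 3.** *Let the costs be metric, and let $K>0$ satisfy $Q/K\ge\rho_0$. Suppose that $(\theta,g)$ satisfies (5) and (6), and that $\theta(\delta(S))\ge1$ for every nonempty $S\subseteq N'$ with $q(S)<K$. Then*

$$\mathrm{OPT}\le\frac QK\sum_{(i,j)\in A}c_{ij}\theta_{ij}.$$

Appendix A contains the proof. It constructs the routes from a single minimum-cost arborescence, and uses $\theta$ only in the analysis. Our first main result follows.

**Proposition 4.** *For metric costs, arbitrary demands and every $p\ge1$,*

$$\mathrm{OPT}\le\max\{Q/K_{p+1},\,\rho_0\}\;z_p.$$

*For every demand vector with $Q\ge\rho_0K_{p+1}$, the integrality gap and the worst-case ratio $z_{SP}/z_p$ over metric costs both equal $Q/K_{p+1}$.*

*Proof.* Take $K=\min\{K_{p+1},Q/\rho_0\}$. A set of demand less than $K$ has at most $p$ customers, so Lemma 2 and Proposition 3 give the inequality. Proposition 1 shows that it is attained, with $z_{SP}=\mathrm{OPT}$. □

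Dollevoet et al. (2020, Section 5) strengthen their relaxation in three ways that involve only partial paths.

- They add the 2-cycle elimination constraints $\theta_{ij}+\theta_{ji}\le1$.
- They require a p-step that ends at a customer to leave room for $p-1$ further customers.
- They combine the $k$-step formulations for $k=1,\dots,p$ through a common arc flow.

For unit demands and $p\ge2$, the worst case survives all three.

**Corollary 5.** *Let demands be unit, $n\ge2p$ and $Q\ge\rho_0(p+1)$. The integrality gap of the p-step formulation is $Q/(p+1)$. For $p\ge2$, it is unchanged when the three improvements are applied together.*

*Proof.* The first claim is Proposition 4. For the second, use $c^S$ with $|S|=p+1$, and serve the other customers individually. Given $k\le p$, select for each $i\in S$, with indices modulo $p+1$:

- the arc $(0,i)$, with prior demand $0$ and weight $1/Q$;
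- the path $(i,\dots,i+k)$, with prior demand $0$ and weight $1/k-1/Q$;
- the path $(i,\dots,i+k-1)$ followed by the ending depot, with prior demand $Q-k$ and weight $1/Q$.

These $k$-steps satisfy (2)–(4). Those that end at a customer have load at most $k+1\le Q-(k-1)$. For every $k$, the arc flow is $1-1/Q$ on each arc $(i,i+1)$ and $1/Q$ on each depot arc of $S$. As $|S|\ge3$, it satisfies the 2-cycle elimination constraints. Its cost is $2(p+1)/Q$. □

### 3.3 Short routes

Proposition 4 needs some lower limit on $Q/K_{p+1}$. Two consecutive p-steps can both serve the same small cluster, and this keeps the gap away from 1 until $p$ reaches $Q$.

**Proposition 6.** *Let demands be unit, let $Q$ be an integer, and let $p\le\min\{n,Q\}$. Put $t=\min\{p,Q-p+1\}$. There are metric costs for which $z_{SP}=2$ and $z_{SP}\ge(2-1/t)z_p$.*

*Proof.* Use $c^S$ with $|S|=t$. For each $v\in S$, select two p-steps of weight $1/(2t-1)$. The first has prior demand $0$ and runs from the depot through all of $S$, ending at $v$. The second has prior demand $t-1$ and runs from $v$ through the rest of $S$ and $p-t$ other customers to the depot. It is feasible because $t-1+p\le Q$.

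Constraints (3) and (4) hold. Every customer of $S$ is covered exactly once, and every other customer at most once. Complete the coverage by routes of cost zero. The total cost is $2t/(2t-1)$. □

For example, the gap is at least $3/2$ at $p=Q-1\ge2$. More generally, it exceeds $Q/(p+1)$ whenever $2\le p<Q\le2p$. Hence $\rho_0$ cannot be replaced by any constant below 2.

We do not know the exact gap for $Q<\rho_0K_{p+1}$. For the ratio to the set partitioning bound, the following estimate holds at every capacity.

**Proposition 7.** *For metric costs and arbitrary demands, $z_{SP}\le(1+Q/K_p)z_p$.*

*Proof.* Let $x$ be optimal for (1)–(4). Serve the body of each p-step $r$ by a separate route of weight $x_r$. By (2), this is a fractional set partitioning solution. The route for $r$ costs at most $R_r=h_{s(r)}+c_r+h_{f(r)}$.

Let $D_r$ be the demand of the body, and put $e_r=Q-d_r-D_r\ge0$. By (3) and (4), every customer $i$ satisfies

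$$\sum_{s(r)=i}d_rx_r=\sum_{f(r)=i}(d_r+D_r)x_r,\qquad\sum_{f(r)=i}e_rx_r=\sum_{s(r)=i}(e_r+D_r)x_r.$$

Multiplying by $h_i$ and summing gives

$$\sum_rx_rD_rh_{f(r)}=\sum_rx_rd_r(h_{s(r)}-h_{f(r)}),\qquad\sum_rx_rD_rh_{s(r)}=\sum_rx_re_r(h_{f(r)}-h_{s(r)}).$$

Since $|h_{s(r)}-h_{f(r)}|\le c_r$, it follows that $\sum_rx_rD_rR_r\le Qz_p$. A p-step with $s(r)\ne0$ has $D_r\ge K_p$, so the routes for these p-steps cost at most $(Q/K_p)z_p$.

Finally, (3) gives

$$\sum_{s(r)=0}x_rh_{f(r)}=\sum_{s(r)\ne0}x_r(h_{s(r)}-h_{f(r)})\le\sum_{s(r)\ne0}x_rc_r.$$

So the routes for the p-steps that start at the depot cost at most $z_p$. □

## 4 Comparison with other formulations

In this section, demands are unit and $Q$ is an integer. Section 4.1 proves a lower bound for a whole class of formulations. Section 4.2 examines the assumptions that define the class.

### 4.1 Invariant formulations

Fix $n$ and $Q$. A *formulation* consists of a polyhedron

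$$X=\{x\in\mathbb R^J: Bx=b,\ x\ge0\}$$

and a linear map $T:\mathbb R^J\to\mathbb R^A$, neither depending on the costs. We require that $T(X)$ consists of nonnegative vectors and contains the arc incidence vector of every CVRP solution. The LP bound is $\min\{c^\top Tx:x\in X\}$.

The formulation has $|J|$ *columns*, and its *rows* are the equations $Bx=b$. An inequality is written with a slack variable, and so counts as one row and one column.

A formulation is *invariant* if the permutation group of $N'$ acts on $J$ in such a way that $\pi X=X$ and $T(\pi x)=\pi(Tx)$ for every permutation $\pi$. This holds for any model whose variables and constraints are indexed by customers in a uniform way, without using the order of their labels.

**Proposition 8.** *Let $p\ge1$, $Q\ge p+1$ and $n\ge\max\{Q,4p+8\}$. Consider an invariant formulation with fewer than $\binom n{p+2}$ columns and fewer than $n(n-3)/2$ rows. For every set $S$ of $p+1$ customers, its LP bound under the costs $c^S$ is at most $2(p+1)/Q$. Hence its integrality gap is at least $Q/(p+1)$.*

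The proof is given in Appendix B. The limit on the columns implies that each variable depends on at most $p+1$ customers. The limit on the rows implies that the constraints compare variables one customer at a time. A route of $Q$ customers can then be folded onto $p+1$ customers, separately in each variable, without violating any constraint.

**Corollary 9.** *Fix $p$, let $n$ be sufficiently large, and let $\rho_0(p+1)\le Q\le n$. Among invariant formulations with fewer than $\binom n{p+2}$ columns and fewer than $n(n-3)/2$ rows, the smallest integrality gap is $Q/(p+1)$. The p-step formulation attains it.*

*Proof.* The relaxation (1)–(4) is invariant and has $3n$ rows and $O(n^{p+1})$ columns. Apply Corollary 5 and Proposition 8. □

For instance, one could replace the averaged load constraints (4) by exact matching of loads, with one row per customer and load value. For fixed $p$, fixed $Q\ge\rho_0(p+1)$ and large $n$, this does not improve the worst case.

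### 4.2 The role of the assumptions

With quadratically many rows, the gap need not grow with $Q$.

**Proposition 10.** *There is an invariant formulation with $O(Qn^2)$ rows, $O(Qn^3)$ columns and integrality gap at most $\rho_0$.*

*Proof.* Start from (5) and (6). For $k,i\in N'$, $(i,j)\in A$ and $1\le l\le Q$, add a variable $y^{kl}_{ij}\ge0$. It indicates that $(i,j)$ is the $l$th arc traversed after customer $k$ on the same route. Abbreviate $m^{kl}_i=\sum_jy^{kl}_{ij}$, with $m^{k,Q+1}_i=0$. Require that $m^{k1}_i$ equals 1 if $i=k$ and 0 otherwise, and that

$$m^{k,l+1}_i=\sum_jy^{kl}_{ji},\qquad\sum_lm^{kl}_i\le1,\qquad\sum_ky^{kl}_{ij}\le\theta_{ij}.$$

Every CVRP solution satisfies these constraints, and the formulation has the stated size.

Let $S\subseteq N'$ be nonempty, let $\phi$ be the flow leaving $S$, and put $M_l=\sum_{k,i\in S}m^{kl}_i$. Then $M_1=|S|$, $M_{l+1}\ge M_l-\phi$ and $M_{Q+1}=0$. In particular, $\phi\ge|S|/Q$. It follows that

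$$|S|^2\ge\sum_lM_l\ge\sum_{l\ge0}\max\{|S|-l\phi,0\}\ge\frac{|S|^2}{2\phi}.$$

Thus $\theta(\delta(S))=2\phi\ge1$, and Proposition 3 applies with $K=Q/\rho_0$. □

Without invariance, the color-coding method of Alon et al. (1995) gives a much smaller description of the p-step bound.

**Proposition 11.** *For unit demands and every fixed $p$, there is a formulation with $O(n\log n)$ rows, $O(n^2\log n)$ columns and LP bound $z_p$.*

*Proof.* Fix $l\le p+1$. A random map $N'\to\{1,\dots,l\}$ sends a given sequence of $l$ distinct customers to $(1,\dots,l)$ with probability $l^{-l}$. By the union bound, some family of $O(\log n)$ maps contains such a map for every sequence.

Classify the p-steps by their number $l$ of customers, by the depots they contain, and by whether the prior demand is $0$ or $Q-l$. For a fixed class and map, the p-steps whose customers are sent to $(1,\dots,l)$ are the source–sink paths of a layered network with $O(n)$ nodes. Within a class, all coefficients in (1)–(4) are additive along these paths. By flow decomposition, we may replace the path variables by a flow in each of these $O(\log n)$ networks. □

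Now fix $p$ and $Q>\rho_0(p+1)$, and let $n$ grow. Proposition 11, applied with $p+1$, meets both size limits of Proposition 8, and its gap is below $Q/(p+1)$ by Proposition 4. So invariance is needed. For $p\ge2$, Proposition 10 shows that the limit on the rows cannot be raised to an arbitrary constant times $n^2$.

## 5 Conclusion and future research

For symmetric metric costs and $Q\ge6.38K_{p+1}$, the integrality gap of the p-step formulation is exactly $Q/K_{p+1}$, and one distant cluster attains it. For unit demands, the guaranteed fraction of the optimum in this range is $(p+1)/Q$. For large $n$, no invariant formulation with subquadratically many rows and the same polynomial degree guarantees more. This settles a worst-case version of the search proposed by Dollevoet et al. (2020), within the class to which their relaxation belongs.

Three questions remain open.

- What is the exact gap for $Q<\rho_0K_{p+1}$? The best constant in place of $\rho_0$ lies between 2 and 6.38.
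- Does Proposition 8 hold without invariance for formulations with $O(n)$ rows?
- How much do p-steps improve the worst case once the rounded capacity inequalities are added? These inequalities cut off our examples.

## A Proof of Proposition 3

**Proposition 3.** *Let the costs be metric, and let $K>0$ satisfy $Q/K\ge\rho_0$. Suppose that $(\theta,g)$ satisfies (5) and (6), and that $\theta(\delta(S))\ge1$ for every nonempty $S\subseteq N'$ with $q(S)<K$. Then $\mathrm{OPT}\le(Q/K)\sum c_{ij}\theta_{ij}$.*

*Proof.* Identify the two depots and call the resulting node $0$. Put

$$z=\sum c_{ij}\theta_{ij},\qquad H=\sum_iq_ih_i,\qquad\rho=\frac QK,\qquad\lambda=\frac{2K}{Q-K}=\frac2{\rho-1}.$$

The condition $\rho\ge\rho_0$ gives $0<\lambda<1$ and $\rho(\rho-3)\ge4(\rho-1)$. The latter is equivalent to

$$\frac\rho4\ge\frac1{1-\lambda}. \tag{7}$$

Define modified costs $\ell_{ij}=c_{ij}-\lambda(h_i-h_j)$. By the triangle inequality, $\ell_{ij}\ge(1-\lambda)c_{ij}\ge0$.

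**Step 1: a fractional arborescence.** For every ordered pair of distinct nodes, let

$$u_{ij}=\frac{g_{ij}+(Q\theta_{ji}-g_{ji})}{2K}\ge0.$$

Then $u_{ij}+u_{ji}=\frac\rho2(\theta_{ij}+\theta_{ji})$. By (5) and (6), the net outflow of $u$ at customer $i$ is $q_i/K$. Since $c$ is symmetric,

$$\sum\ell_{ij}u_{ij}=\frac\rho2z-\frac\lambda KH. \tag{8}$$

For nonempty $S\subseteq N'$, let $u^+(S)$ be the total of $u$ over the arcs leaving $S$. This is at least the net outflow, and at least half of the total of $u$ over $\delta(S)$. Therefore

$$u^+(S)\ge\max\Big\{\frac{q(S)}K,\ \frac\rho4\,\theta(\delta(S))\Big\}.$$

By the hypothesis and (7), we have $u^+(S)\ge1/(1-\lambda)$ if $q(S)<K$, and $u^+(S)\ge1$ in all cases.

**Step 2: an integral arborescence.** Let $F$ be a spanning arborescence directed toward $0$ of minimum cost under $\ell$. By the theorem of Edmonds (1967), for nonnegative costs such an arborescence also minimizes the cost over all nonnegative arc vectors with outflow at least 1 from every nonempty $S\subseteq N'$. Complementary slackness gives numbers $y_S\ge0$ with two properties:

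- $\sum_{S:\,i\in S,\,j\notin S}y_S\le\ell_{ij}$ for every arc, with equality on $F$;
- if $y_S>0$, then exactly one arc of $F$ leaves $S$.

For a customer $v$, let $F_v$ be the set of customers in the subtree rooted at $v$. Call $v$ *heavy* if $q(F_v)\ge K$, and *light* otherwise. Let $c_v$ and $\ell_v$ be the two costs of the arc from $v$ to its parent. Let $\Delta_v$ be $h_v$ minus the value of $h$ at the parent, so that $\ell_v=c_v-\lambda\Delta_v$.

If the arc out of $v$ is the only arc of $F$ leaving $S$, then every path in $F$ from $S$ to $0$ uses it. Hence $S\subseteq F_v$, and $q(S)<K$ whenever $v$ is light. Grouping the sets $S$ by the arc of $F$ that leaves them, we obtain

$$\sum_{v\text{ heavy}}\ell_v+\frac1{1-\lambda}\sum_{v\text{ light}}\ell_v\ \le\ \sum_Sy_Su^+(S)\ \le\ \sum\ell_{ij}u_{ij}. \tag{9}$$

**Step 3: masses.** For each child of the depot, traverse its subtree depth first, starting and ending at the depot. These closed walks cost $2\sum_vc_v$ in total. Each customer is served at its first visit. We place masses along the walks as follows.

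Call $F_v$ a *core* if $v$ is heavy and has no heavy child. Distinct cores are disjoint. In each core, declare exactly $K$ units of demand exempt, allowing part of a customer's demand to be exempt. At the first visit to a customer, place a mass equal to its non-exempt demand.

In addition, suppose that a customer $v$ has at least two heavy children. Place a mass $K$, called a *separator*, at the visit to $v$ just before the walk enters each heavy child other than the first.

Let $\mu_v$ be the total mass placed at visits to $v$, and write

$$\sum_{i\in F_v}\mu_i=q(F_v)-a_vK.$$

If $v$ is heavy, the heavy customers of $F_v$ form a tree whose leaves are the roots of the cores. So $F_v$ contains one more core than it contains separators, and $a_v=1$. If $v$ is light, then $F_v$ contains no separator and has demand below $K$, so $0\le a_v<1$.

The distance $h_i$ is the sum of $\Delta_v$ along the path in $F$ from $i$ to $0$. Consequently,

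$$\sum_i\mu_ih_i=\sum_v\big(q(F_v)-a_vK\big)\Delta_v=H-K\sum_va_v\Delta_v. \tag{10}$$

**Step 4: partitioning.** For each walk, lay out its masses as consecutive intervals on a line, in the order of the walk. Put marks at spacing $Q-K$, with a uniformly random offset. With probability 1, no mark is an endpoint of an interval. Modify the walk as follows.

- If a separator at $v$ contains a mark, insert the detour $v\to0\to v$ there.
- If the interval of customer $v$ contains a mark, insert $v\to0\to v\to0\to v$, and serve $v$ alone between the two depot visits.

Split the walks at the depot, and shortcut all visits at which no customer is served.

We verify the capacity constraints. A marked customer is served alone, which is feasible. Any other route corresponds to a stretch of a walk that contains no mark, so its total mass is at most $Q-K$.

Suppose that this route serves customers from $t$ cores. If $t=0$, its demand is at most its mass. Otherwise, note that the cores occupy disjoint stretches of the walk. Two cores on the same walk lie below different heavy children of their lowest common ancestor, so the walk passes a separator between them. The stretch of the route therefore contains at least $t-1$ separators. Its demand is at most

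$$(Q-K)-(t-1)K+tK=Q.$$

**Step 5: cost.** An interval of length $\mu$ contains a mark with probability at most $\mu/(Q-K)$. A marked interval at $v$ adds at most $4h_v$ to the cost. Since $4/(Q-K)=2\lambda/K$, equation (10) bounds the expected cost by

$$2\sum_vc_v+\frac{2\lambda}K\sum_i\mu_ih_i=2\sum_v(c_v-\lambda a_v\Delta_v)+\frac{2\lambda}KH.$$

For heavy $v$, the summand equals $\ell_v$. For light $v$, it is a convex combination of $c_v$ and $\ell_v$, both of which are at most $\ell_v/(1-\lambda)$. By (9) and (8), the expected cost is at most

$$2\Big(\frac\rho2z-\frac\lambda KH\Big)+\frac{2\lambda}KH=\rho z.$$

Some choice of offsets therefore gives a solution of cost at most $\rho z$. □

## B Proof of Proposition 8

We use two classical facts about the symmetric group $S_n$. Both hold for $n\ge9$.

**Fact 1** (Dixon and Mortimer 1996, Theorem 5.2B; see also Yannakakis 1991). *Let $1\le k\le n/4$. A subgroup of index less than $\binom nk$ contains all even permutations that fix some set $W$ pointwise, where $|W|<k$.*

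**Fact 2** (Rasala 1977). *The irreducible representations of $S_n$ of dimension less than $n(n-3)/2$ are the trivial representation, the standard representation on $\{v\in\mathbb R^n:\sum_iv_i=0\}$, and their products with the sign.*

**Proposition 8.** *Let $p\ge1$, $Q\ge p+1$ and $n\ge\max\{Q,4p+8\}$. Consider an invariant formulation with fewer than $\binom n{p+2}$ columns and fewer than $n(n-3)/2$ rows. For every set $S$ of $p+1$ customers, its LP bound under the costs $c^S$ is at most $2(p+1)/Q$. Hence its integrality gap is at least $Q/(p+1)$.*

*Proof.* We normalize the formulation, describe its columns and rows, and then construct a cheap point of $X$.

**Step 1: normalization.** Delete the variables that vanish on all of $X$. They form an invariant set. Now $X$ has a strictly positive point, so its affine hull is $\{x:Bx=b\}$. The row space $L$ of $B$ is thus the space of linear functions that are constant on $X$. In particular, $L$ is invariant.

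We may also assume that $T$ has nonnegative entries. Let $T_e$ be the row of $T$ for an arc $e$. The minimum of $T_ex$ over $X$ is zero, because $T(X)$ is nonnegative and some CVRP solution omits $e$. By LP duality, there is a vector $\eta$ with $\eta^\top b=0$ and $T_e-\eta^\top B\ge0$. Replacing $T_e$ by this row does not change $T$ on $X$. After doing so for every arc, replace $T$ by the average of $\pi^{-1}T\pi$ over all permutations $\pi$. This restores invariance and preserves both nonnegativity and the values on $X$.

**Step 2: columns.** The orbit of a column $j\in J$ has fewer than $\binom n{p+2}$ elements. By Fact 1, there is a set $W_j$ of at most $p+1$ customers such that every even permutation fixing $W_j$ pointwise fixes $j$.

Choose a CVRP solution in which one route serves a set $U$ of exactly $Q$ customers, and at most one route serves a single customer. Let $x^*\in X$ be mapped to its incidence vector.

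We claim that if $x^*_j>0$, then column $j$ of $T$ is positive only on arcs whose customer ends all lie in $W_j$. Since $T\ge0$, every arc on which the column is positive belongs to the chosen solution. The set of these arcs is invariant under the even permutations that fix $W_j$ pointwise. Suppose that one of them has a customer end outside $W_j$.

- If its other end is a customer, we can keep that end fixed and move the first. This gives a customer with two incoming or two outgoing arcs, which is impossible.
- If its other end is a depot, then all customers outside $W_j$ are first on their routes, or all are last. But there are at most $(n+1)/2<n-p-1$ routes.

This proves the claim.

**Step 3: rows.** The space $L$ has dimension less than $n(n-3)/2$. By Fact 2, under the even permutations it is a direct sum of trivial and standard representations. So $L$ is spanned by vectors of two kinds:

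- (a) vectors fixed by all even permutations;
- (b) members of families $a^1,\dots,a^n\in L$ with $a^{\pi(i)}_{\pi j}=a^i_j$ for all even $\pi$.

A family of kind (b) consists of the images of the centered unit vectors in one copy of the standard representation.

Consider such a family. By Step 2, the entry $a^i_j$ takes the same value $a^0_j$ for all $i\notin W_j$. This is the value taken for a majority of the indices $i$, so the vector $a^0$ is fixed by all even permutations. Put $\tilde a^i=a^i-a^0$. Then

$$\tilde a^{\pi(i)}_{\pi j}=\tilde a^i_j\ \text{ for even }\pi,\qquad\tilde a^i_j=0\ \text{ for }i\notin W_j. \tag{11}$$

Each $a^i$ is constant on the invariant set $X$, so $a^i\cdot x^*$ does not depend on $i$. Hence there is a number $\gamma$ with $\tilde a^i\cdot x^*=\gamma$ for all $i\in N'$.

**Step 4: folding.** Let $V\in\{U,\emptyset\}$. For each column $j$, let $\pi_j$ be a uniformly random even permutation that maps $W_j\cap V$ into $S$ and $W_j\setminus V$ into $N'\setminus S$. Such permutations exist, because both target sets have at least $p+1$ elements.

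Every injection of $W_j$ extends to the same positive number of even permutations. So $\pi_j(i)$ is uniform on $S$ for $i\in W_j\cap V$, and uniform on $N'\setminus S$ for $i\in W_j\setminus V$.

Writing $\mathbf e_j$ for the unit vectors of $\mathbb R^J$, define

$$x^V=\sum_jx^*_j\,\mathbb E[\mathbf e_{\pi_jj}],\qquad\hat x=\alpha x^U+(1-\alpha)x^\emptyset,\qquad\alpha=\frac{p+1}Q.$$

Clearly $\hat x\ge0$. Weight has moved only within orbits of the even permutations. So every vector fixed by these permutations has the same inner product with $\hat x$ as with $x^*$. This covers the vectors of kind (a) and each vector $a^0$.

For a family of kind (b) and a customer $v$, equation (11) gives

$$\tilde a^v\cdot x^V=\sum_jx^*_j\sum_{i\in W_j}\Pr[\pi_j(i)=v]\,\tilde a^i_j=\begin{cases}\dfrac{|V|}{p+1}\,\gamma&\text{if }v\in S,\\[2ex]\dfrac{n-|V|}{n-p-1}\,\gamma&\text{if }v\notin S.\end{cases}$$

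Since $\alpha|U|=p+1$, we obtain $\tilde a^v\cdot\hat x=\gamma$ in both cases. Thus $a^v\cdot\hat x=a^v\cdot x^*$. Every vector of $L$ now takes the same value at $\hat x$ as at $x^*$. Therefore $B\hat x=b$ and $\hat x\in X$.

**Step 5: cost.** Let $x^*_j>0$. By Step 2, all customer ends of the arcs of column $j$ lie in $W_j$. Such an arc belongs to $\delta(V)$ exactly when its image under $\pi_j$ belongs to $\delta(S)$.

The cost of $x^V$ under $c^S$ is therefore the number of arcs of the chosen solution in $\delta(V)$. This number is 2 for $V=U$ and 0 for $V=\emptyset$. Hence $\hat x$ costs $2\alpha=2(p+1)/Q$, whereas $\mathrm{OPT}=2$. □
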